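# Conditional Lower Bounds on the Number of Examples Needed for Learning k-Term DNF Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $k$, the class of $k$-term DNF formulae on $n$ variables has VC dimension $\Theta(n)$. Ehrenfeucht, Haussler, Kearns and Valiant asked whether a polynomial time algorithm can learn it from $O(\frac1\epsilon\ln\frac1\delta+\frac n\epsilon)$ examples. We show that the answer is no for every $k\ge3$, whatever hypotheses the algorithm uses, provided that random sparse parity equations are hard to refute at a density far below the reach of known algorithms. For $k\ge4$, the 3-XOR form of Feige's hypothesis suffices. The main tool is a recoding of examples that lets a DNF formula absorb a small fraction of arbitrary label errors without gaining a term. For $k=2$ we prove an unconditional bound of $n^{1.003}$ examples in the restricted model of low-degree tests.

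## 1 Introduction

In [EHKV89] it was proved that distribution-free learning of a class $C$ requires $\Omega(\frac1\epsilon\ln\frac1\delta+\frac{\mathrm{VCdim}(C)}{\epsilon})$ examples. That paper closes by asking whether polynomial time algorithms attain this bound for five particular classes.

Hanneke's optimal learner [H16] takes a vote of consistent hypotheses, and so it answers the question for decision lists, half-spaces and rectangles. Littlestone's conversion of mistake bounds [L89] removes the extra factor for $l$-term $k$DNF. The fifth class is $k$-term DNF. Here it is NP-hard to find a consistent formula, and the efficient algorithm of [PV88] uses on the order of $n^k/\epsilon$ examples.

Gaps between efficient and unrestricted sample complexity are known for classes constructed for the purpose [DGR99], [BKST25], and for agnostic learning of half-spaces over sparse vectors [DLS13]. For DNF, Daniely and Shalev-Shwartz [DS16] proved conditional hardness with $\omega(\log n)$ terms. The closest work is that of Daniely and Vardi [DV21]. Assuming local pseudorandom generators, their argument shows that for every $t$ there is some $k$ for which $n^t$ examples do not suffice (see [JMSTV26, Lemma D.3]). It writes the generator's predicate as a DNF, so $k$ is as large as that predicate requires.

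In this paper we treat the smallest values of $k$. Our conditional results start from the problem of refuting random systems of parity equations in $N$ unknowns. Precise assumptions appear in Section 2.

* **$k\ge3$.** Suppose that, for infinitely many $r$, refutation is hard for $2r$ unknowns per equation and any constant multiple of $N^{r-1}$ equations. Then no polynomial time algorithm learns $k$-term DNF from $O(n)$ examples, even with $\epsilon=\delta=\frac1{10}$. Known refutation algorithms need about $N^r$ equations.
* **$k\ge4$.** The same conclusion follows from hardness for three unknowns per equation and any constant multiple of $N$ equations. A polynomial strengthening of this assumption gives a polynomial gap.
* **$k=2$.** With no assumption, tests of degree $n^{0.008}$ cannot distinguish $n^{1.003}$ examples of a suitably drawn 2-term DNF from randomly labeled examples. We do not obtain a bound against all polynomial time algorithms in this case.

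The obstacle to using parity equations is noise. Exact systems are solved by Gaussian elimination, so hard systems must contain errors, while a learning algorithm promises nothing unless its examples are exact. We show that a formula with at least two terms can be made to memorize the errors. This uses far fewer new variables than there are examples, and the recoding does not need to know where the errors are.

Section 2 gives definitions. Section 3 proves the recoding theorem, and Section 4 applies it to formulae with four, three and two terms. Section 5 lists open problems. The proof for two terms is in the appendix.

## 2 Definitions and Notation

We identify a point of $\{0,1\}^n$ with the set of variables that it sets to 1. A *$k$-clause formula* is a list $A_1,\dots,A_k$ of sets of variables. It gives a point the label 1 if the point meets every $A_i$, and the label 0 otherwise. Its negation is a $k$-term DNF. By negating labels and repeating clauses, an algorithm that learns $k$-term DNF therefore learns formulae with at most $k$ clauses.

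An *efficient learner* is a randomized algorithm that runs in time polynomial in $n$ and outputs a Boolean circuit. For every distribution and every target in the class, the circuit must have error at most $\frac1{10}$ with probability at least $\frac9{10}$. At this accuracy and confidence, the sample size asked for in [EHKV89] is $O(n)$.

A *$w$-XOR system* is a list of $m$ equations $y_{a_1}+\dots+y_{a_w}=b$ over $\mathbb F_2$, in unknowns $y_1,\dots,y_N$. In a *random* system, all indices and right sides are uniform and independent. An *$\eta$-refuter* is a randomized polynomial time algorithm with two properties for all large $N$:

1. It accepts with probability at least $\frac23$ every system in which some assignment violates at most $\eta m$ equations.
2. It rejects a random system with probability at least $\frac23$.

**Hypothesis $H(w,\alpha)$.** For all constants $\eta>0$ and $\Delta\ge1$, there is no $\eta$-refuter for $w$-XOR systems with $m=\lceil\Delta N^\alpha\rceil$ equations.

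The statement $H(3,1)$ is the 3-XOR form of Feige's hypothesis [F02]. In general $H(w,\alpha)$ is believed for $w\ge3$ and $1\le\alpha<w/2$. It follows from the corresponding pseudorandomness assumption for sparse parities with constant noise [A03]. The known algorithms work at about $N^{w/2}$ equations [AOW15], and sum-of-squares lower bounds hold for every smaller exponent [KMOW17].

## 3 The Reduction

**Theorem 1** *Let $k\ge2$ and $s\ge1$, let $p\ge\max(1000,10s)$ be prime, and let $m\ge p^{20}$. Let $x_1,\dots,x_m$ be points over disjoint sets of variables $V$ and $W$, each containing at most $s$ variables of $V$. Given only $V$, $W$, $p$ and these points, a randomized polynomial time algorithm produces points $x'_1,\dots,x'_m$ over*

$$n=\left\lfloor |W|+p^2|V|+\frac{(s+5)m}{p}+5\right\rfloor$$

*variables, with the following property. Fix any labels $b_1,\dots,b_m$. Suppose that some $k$-clause formula with $A_1,A_2\subseteq V$ errs on at most $m/p^{20}$ of the examples $(x_t,b_t)$. Then with probability at least $0.99$, some $k$-clause formula is correct on all the examples $(x'_t,b_t)$.*

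**Proof:** We refer to examples by their indices. The point $x'_t$ keeps the variables of $x_t\cap W$ and receives new variables of two kinds.

*Copies.* For each $v\in V$, divide the examples containing $v$ into as few *chunks* of size at most $p^3$ as possible. Each chunk gets its own $p^2$ copies of $v$, indexed by $\mathbb F_p^2$. Assign distinct polynomials of degree at most 2 over $\mathbb F_p$ to the members of the chunk. Each member receives the $p$ copies on the graph of its polynomial, so two members share at most two of these copies. This is the superimposed code of [KS64].

*Blocks.* Choose five independent random permutations of the examples, and cut each into consecutive *blocks* of size $p$, the last possibly smaller. Each block gets one variable, which is given to all its members. Every example thus lies in five blocks.

There are at most $p^2|V|+sm/p$ copies and at most $5m/p+5$ blocks. We add unused variables to bring the total to $n$.

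Now fix the labels and the formula. Let $E$ be the set of examples on which it errs, and put $K=\lceil m/p^{20}\rceil$. Then $|E|\le K\le 2m/p^{20}$.

We will repair negative examples by deleting their copies from clauses, and positive examples by adding their blocks to clauses. Either repair may spoil other examples, so we must show that the damage stays small. For a set $X$ of examples, define its *overlap* by

$$\mathrm{ov}(X)=\sum_{B:\,B\cap X\ne\emptyset}(|B\cap X|-1),$$

where $B$ ranges over the blocks.

**Lemma 2** *With probability at least $0.99$, both of the following hold.*

*(a) Every nonempty $X$ with $|X|\le m/p^{16}$ has $\mathrm{ov}(X)<\frac76|X|$.*

*(b) Every union $X$ of $E$ and $K$ chunks has $\mathrm{ov}(X)<2K$.*

**Proof:** Fix $X$ of size $x\le m/2$, and reveal the positions of its members in the five permutations one at a time. The overlap counts those of the $5x$ placements that land in a block already holding a member of $X$. Each does so with conditional probability at most $px/(m-x)\le 2px/m$. Hence, for every positive integer $h$,

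$$(1)\qquad \Pr[\mathrm{ov}(X)\ge h]\le\binom{5x}{h}\left(\frac{2px}{m}\right)^h .$$

For (a), take $h=\lceil 7x/6\rceil$. The probability that some set of size $x$ fails is at most

$$\left(\frac{em}{x}\right)^x32^x\left(\frac{2px}{m}\right)^{7x/6}=\left(32e\,(2p)^{7/6}(x/m)^{1/6}\right)^x\le\left(196\,p^{-3/2}\right)^x .$$

The sum over $x\ge1$ is less than $0.007$.

For (b), we have $x\le 2Kp^3\le m/2$. With $h=2K$, the right side of (1) is at most $(20ep^7K/m)^{2K}$. There are at most $sm$ chunks, and so at most $(esm/K)^K$ choices of $X$. The failure probability is at most

$$\left(400e^3sp^{14}K/m\right)^K\le 80e^3p^{-5}<0.001. \qquad\square$$

Assume from now on that (a) and (b) hold. We mark some chunks *dead*, starting with none. At any moment:

* a positive example is *needy* if it lies in $E$ or in a dead chunk;
* a negative example is *damaged* if it lies in $E$ or shares a block with a needy example.

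As long as some live chunk contains at least $p/2$ damaged examples, we mark one such chunk dead. The sets of needy and damaged examples only grow during this process.

**Lemma 3** *When the process stops, at most $2Kp^3$ examples are needy.*

**Proof:** It is enough to show that fewer than $K$ chunks die. Suppose otherwise, and stop when the $K$th one dies. Let $X$ be the union of $E$ and the dead chunks. Then $X$ contains all the needy examples.

An example lies in at most $s$ chunks, so $X$ contains at least $Kp/(2s)\ge5K$ damaged examples. At least $4K$ of them are outside $E$, and each of these shares a block with another member of $X$. A block with $j\ge2$ members of $X$ contributes $j-1\ge j/2$ to the overlap. Thus $\mathrm{ov}(X)\ge2K$, contrary to (b). $\square$

Let $P$ be a set of examples and let $t\in P$. Call a block $B$ containing $t$ *private to $t$ in $P$* if no other member of $B$ lies in a second block that meets $P$. In particular, such a block contains no other member of $P$.

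**Lemma 4** *Every nonempty set $P$ of at most $2Kp^3$ examples has a member with two private blocks.*

**Proof:** Suppose not. Then there are at least $4|P|$ pairs $(t,B)$ with $t\in P\cap B$ and $B$ not private to $t$. Let $a$ be the number of these pairs with $|B\cap P|\ge2$, and let $a'$ be the number of the others. We have $\mathrm{ov}(P)\ge a/2$.

The other $a'$ pairs involve distinct blocks. From each of these blocks choose a member outside $P$ that lies in at least two blocks meeting $P$. Let $U$ be the set of chosen members, so that $|U|\le5|P|$.

For $u\in U$, let $c_u\ge2$ be the number of its blocks that meet $P$. Then $\sum_u c_u\ge a'$, and adding $u$ raises the overlap by at least $c_u$. For $X=P\cup U$ it follows that

$$\mathrm{ov}(X)-|X|\ \ge\ \frac a2+\sum_{u\in U}(c_u-1)-|P|\ \ge\ \frac{a+a'}2-|P|\ \ge\ |P|\ \ge\ \frac{|X|}6 .$$

Since $|X|\le12Kp^3\le m/p^{16}$, this contradicts (a). $\square$

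We now build the new formula. Initially $A'_i$ consists of $A_i\cap W$ and all copies of the variables in $A_i\cap V$. From $A'_1$ and $A'_2$, delete every copy that occurs in a damaged example.

Next let $P$ be the set of needy examples. Take $t\in P$ with two private blocks. Add the first block's variable to $A'_1$, and the second block's variable to each of $A'_2,\dots,A'_k$. Remove $t$ from $P$ and repeat until $P$ is empty. Lemmas 3 and 4 show that this can be done.

No block is selected twice. Moreover, no negative example lies in two selected blocks. Indeed, both blocks would meet the set $P$ that was current when the earlier one was selected, contradicting its privacy. There are four kinds of example to check.

1. A needy positive example meets every clause through its two selected blocks.
2. Any other positive example met every original clause, and all its chunks are alive. In each chunk, fewer than $p/2$ damaged examples have removed at most two of its $p$ copies apiece. It therefore still meets every clause.
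3. An undamaged negative example missed some original clause and lies in no selected block. It misses the corresponding new clause.
4. A damaged negative example can meet $A'_1$ or $A'_2$ only through a selected block, because $A_1,A_2\subseteq V$. It lies in at most one such block, so it misses one of these two clauses.

Every label is correct, which proves the theorem. $\square$

We pass from learning to testing by the argument used in [DLS13] and [DS16].

**Corollary 5** *In the setting of Theorem 1, suppose that an efficient learner for $k$-term DNF uses at most $m/100$ examples on $n$ variables. Then a polynomial time test accepts, with probability at least $0.89$, every labeling that satisfies the condition of Theorem 1. It accepts uniformly random labels with probability at most $e^{-m/4}$.*

**Proof:** Recode the points, and run the learner on the uniform distribution over the $m$ recoded examples. Reject if it does not output a circuit within its time and sample bounds. Otherwise accept if the circuit agrees with at least $0.9m$ labels.

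A labeling as in Theorem 1 is accepted with probability at least $0.99\cdot0.9$. If the labels are random, then those not shown to the learner are independent of its circuit, because the recoding ignores labels. Acceptance then requires at least $0.89m$ successes in at most $m$ fair trials, and Hoeffding's inequality gives the bound. $\square$

## 4 Applications

In the first two applications, each equation becomes a point that is constructed without looking at its right side. The right side is the label. A random system therefore gives uniformly random labels. To obtain a refuter from Corollary 5, it remains to find a nearly correct formula for each nearly satisfiable system, and to count variables.

**4-Term DNF:** A parity of three bits can be written exactly with four clauses, so only the violated equations need to be absorbed.

**Theorem 6** *Fix $k\ge4$.*

*(i) If $H(3,1)$ holds, then no efficient learner for $k$-term DNF uses $O(n)$ examples.*

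*(ii) Let $0<\gamma<1$. If there is no $N^{-\gamma}$-refuter for 3-XOR systems with $\lceil N^{1+\gamma}\rceil$ equations, then no efficient learner for $k$-term DNF uses $O(n^{1+\gamma/40})$ examples.*

**Proof:** Let $V=\{1,2,3\}\times[N]$ and $W=\emptyset$. An equation with indices $a_1,a_2,a_3$ becomes the point $\{(1,a_1),(2,a_2),(3,a_3)\}$, so $s=3$.

Given an assignment $y$, form the clause $\{(i,a):y_a\ne z_i\}$ for each of the four words $z\in\mathbb F_2^3$ of even parity. This formula gives the point the label $y_{a_1}+y_{a_2}+y_{a_3}$. It errs exactly on the equations that $y$ violates. Theorem 1 uses $n\le3Np^2+8m/p+5$ variables.

For (i), suppose a learner uses at most $Cn$ examples, where $C\ge1$. Take a prime $p\ge1200C$, and put $\eta=p^{-20}$ and $m=p^3N$. For large $N$ we have $m\ge p^{20}$ and $Cn\le12Cm/p\le m/100$. Corollary 5 gives an $\eta$-refuter.

For (ii), take a prime $p$ between $\frac12N^{\gamma/20}$ and $N^{\gamma/20}$. Then $N^{-\gamma}\le p^{-20}$, $m\ge p^{20}$ and $n=O(N^{1+19\gamma/20})$. Hence $n^{1+\gamma/40}=o(m)$, and Corollary 5 applies for large $N$. $\square$

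**3-Term DNF:** Split an equation on $2r$ unknowns into two halves. Two clauses can say that the halves have different parities, if there is a variable for each $r$-tuple of indices. That takes $N^r$ variables, which is too many.

A Hamming code allows one index to be omitted at the price of an error rate $O(1/r)$. Blais and Tan used this device to approximate functions by narrow DNF [BT15]. The resulting error rate is too high for Theorem 1. We therefore use the third clause, which acts like a Bloom filter [B70], to make it exponentially small.

**Theorem 7** *Fix $k\ge3$. If $H(2r,r-1)$ holds for infinitely many $r$, then no efficient learner for $k$-term DNF uses $O(n)$ examples.*

**Proof:** Suppose a learner uses at most $Cn$ examples, where $C\ge1$ is an integer, and put $g=400C$. Given $r$, let $Q$ be the largest power of two not exceeding $r$. Let $u=\lfloor Q/(6g)\rfloor$, and let $p$ be a prime between $40Qg$ and $80Qg$. Fix an $r$ for which $H(2r,r-1)$ holds and which is so large that

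$$100\cdot2^{-u}\le\tfrac12p^{-20}.$$

Put $\eta=\frac12p^{-20}$ and $m=4gQ^2p^2N^{r-1}$. We construct an $\eta$-refuter for $2r$-XOR systems with $m$ equations.

*The points.* List the elements of $\Gamma=\mathbb F_2^{\log_2Q}$ as $h_1,\dots,h_Q$. For $z\in\mathbb F_2^r$, let $h(z)=\sum_{j\le Q}z_jh_j$. The set $V$ consists of all tuples

$$(i,b,j,\omega,a)\in\{1,2\}\times\mathbb F_2\times[Q]\times\Gamma\times[N]^{r-1}.$$

The set $W$ consists of $m/g$ further variables.

For each equation, independently choose $\omega$ uniformly from $\Gamma$. For every $i$, $b$ and $j$, the equation's point contains $(i,b,j,\omega,a)$, where $a$ is the list of indices in half $i$ with the $j$th entry deleted. The point also contains $u$ independent uniform draws from $W$. Thus $s=4Q$.

*The formula.* Let $y$ violate at most $\eta m$ equations. Call $(i,b,j,\omega,a)$ *active* if inserting some bit at position $j$ of $(y_{a_1},\dots,y_{a_{r-1}})$ yields a word $z'$ of parity $1-b$ with $h(z')=\omega$. For $b\in\{0,1\}$, let $A_{b+1}$ be the set of active variables whose second entry is $b$.

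Consider one half of an equation, and let $z\in\mathbb F_2^r$ be its values under $y$.

* If $z$ has parity $b$, choose $j$ with $h_j=h(z)+\omega$. Flipping $z_j$ shows that this half supplies a variable of $A_{b+1}$.
* If $z$ has parity $1-b$, then for each $j$ the only completion of the required parity is $z$ itself. The half supplies a variable of $A_{b+1}$ only if $h(z)=\omega$.

Consequently an equation whose left side equals 1 meets both $A_1$ and $A_2$. Call an equation *unlucky* if its left side equals 0 and it nevertheless meets both. Equations are unlucky independently, each with probability at most $2/Q$. With probability $1-o(1)$, at most $3m/Q$ are unlucky.

Let $A_3$ consist of the variables of $W$ drawn by no unlucky equation. The formula $A_1,A_2,A_3$ now gives the label 0 to every equation whose left side is 0.

If at most $3m/Q$ equations are unlucky, then $A_3$ omits at most $3mu/Q\le|W|/2$ variables of $W$. The draws of an equation whose left side is 1 are independent of $A_3$, so it misses $A_3$ with probability at most $2^{-u}$. By Markov's inequality, with probability at least $0.99-o(1)$ the formula errs on at most

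$$\left(\eta+100\cdot2^{-u}\right)m\le m/p^{20}$$

examples.

*The count.* Both $|W|$ and $p^2|V|$ equal $m/g$. For large $N$ we also have $(s+5)m/p+5\le m/g$ and $m\ge p^{20}$. Thus $Cn\le3Cm/g<m/100$, and Corollary 5 applies.

The test accepts our system with probability at least $0.88-o(1)$, and it accepts a random system with probability $o(1)$. This contradicts $H(2r,r-1)$. $\square$

**2-Term DNF:** With only two clauses there is no room for the filter, and we turn to a restricted model. A *test of degree $d$* is a real polynomial of degree at most $d$ in the labels of the sample. Its coefficients may be arbitrary functions of the unlabeled points. Failure of such tests is a customary form of evidence for hardness [H18], [KWB19], although it does not exclude all efficient algorithms.

**Theorem 8** *For all large $n$, there are a distribution $P$ on $\{0,1\}^n$ and a distribution on 2-term DNF formulae with the following property. Draw $m\le n^{1.003}$ points independently from $P$. Write $\mathbf E_1$ for expectation when they are labeled by one random formula, and $\mathbf E_0$ when they receive uniformly random labels. Then, uniformly over all tests $T$ of degree at most $n^{0.008}$,*

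$$|\mathbf E_1T-\mathbf E_0T|\le o(1)\sqrt{\mathbf{Var}_0\,T}.$$

A learner using at most $m/100$ examples would distinguish the two cases, by the test in Corollary 5. The proof of Theorem 8 is in Section 6.

## 5 Open Problems

Can the bound for two terms be extended to all polynomial time algorithms under a standard assumption? If the hypothesis of Theorem 7 is granted, this is the only value of $k$ for which the question of [EHKV89] is left open.

Theorem 7 excludes every constant multiple of $n$, but gives no rate. Does a polynomial gap for three terms follow from the hardness of parity equations? More generally, we do not determine the best exponent of $n$ that is attainable in polynomial time, for any $k\ge2$.

## 6 Appendix

To prove Theorem 8, we construct a matrix whose columns are nearly uncorrelated although it can be covered by few rectangles. A *rectangle* is the product of a set of rows and a set of columns.

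Let $r$ be a multiple of 40, and put

$$q=2^{27},\qquad D=4^rq^{2r}=2^{56r},\qquad L=2^{2r/5}.$$

**Lemma 9** *There is a matrix $F(X,Y)$ over $\mathbb F_2$ with the following properties.*

*(a) Its entries are covered by at most $24D/L$ rectangles, on each of which it is constant.*

*(b) For independent uniform columns $Y,Y'$, the correlation $\rho=\mathbf E_X(-1)^{F(X,Y)+F(X,Y')}$ has a symmetric distribution, and $\mathbf E\rho^2\le2/D$.*

**Proof:** Let $\Sigma=\mathbb F_2^{27}$, and fix $\theta_0=0$ and $\theta_1\ne0$ in $\Sigma$. Rows and columns are tuples

$$X=(\alpha,\phi_1,\dots,\phi_r,\phi),\qquad Y=(\beta,\psi_1,\dots,\psi_r,\psi,\sigma).$$

Here $\alpha,\beta\in\Sigma^r$ and $\sigma\in\mathbb F_2$. The entries $\phi_j,\psi_j:\Sigma\to\mathbb F_2$ and $\phi,\psi:\Sigma^r\times\mathbb F_2^r\to\mathbb F_2$ are arbitrary functions. Given $X$ and $Y$, define

$$u_j=\phi_j(\beta_j),\qquad v_j=\psi_j(\alpha_j),\qquad J=\{j:\alpha_j+\beta_j\notin\{\theta_0,\theta_1\}\}.$$

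Call $(\alpha,\beta)$ *$i$-heavy* if $\alpha_j+\beta_j=\theta_i$ for at least $r/8$ values of $j$. Call it *light* if it is neither 0-heavy nor 1-heavy. Let $\tau=\phi(\beta,v)+\psi(\alpha,u)$ for light pairs, $\tau=0$ for 0-heavy pairs, and $\tau=1$ for the rest. Set

$$F(X,Y)=\sigma+\tau+\sum_{j\in J}(u_j+v_j).$$

*Part (a).* Fixing $\alpha,\beta,u,v$ and the three bits $\phi(\beta,v)$, $\psi(\alpha,u)$, $\sigma$ defines a rectangle on which $F$ is constant. Call these $8D$ rectangles *cells*. The fraction of cells with a heavy pair is at most $2^{r+1}q^{-r/8}\le1/L$, and we use each of those as it stands.

We merge the light cells by exchanging coordinates along the words of a code, as in the construction of induced matchings in [AMS12]. The parity condition below keeps the merged rectangles constant.

By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subseteq\mathbb F_2^r$ with $L$ words and minimum distance at least $r/8$. For a light cell, let

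$$\mathcal C'=\Big\{c\in\mathcal C:\sum_{j\in J}c_j(u_j+v_j)=0\Big\}.$$

This subcode has at least $L/2$ words. Let $c\in\mathcal C'$ act on the cell by replacing $(\alpha_j,\beta_j)$ with $(\beta_j+\theta_\tau,\ \alpha_j+\theta_\tau)$ wherever $c_j=1$, leaving the other data unchanged.

This is a group action. It preserves $\alpha+\beta$, and hence lightness, $J$, $\mathcal C'$ and the value of $F$. A nonzero word cannot fix the cell, since the pair would then be heavy. There are therefore at most $16D/L$ orbits.

For each orbit, take the product of the union of its row sets and the union of its column sets. Suppose $X$ comes from the cell given by $c$, and $Y$ from the cell given by $c'\ne c$. Let $I$ be the support of $c+c'$.

On $I$, the vectors in $X$ and $Y$ sum to $\theta_\tau$. Off $I$, the two cells agree, so the sum and the bits $u_j,v_j$ are those of the original cell. Thus the pair in $(X,Y)$ is $\tau$-heavy but not $(1-\tau)$-heavy, and it has the same value of $\tau$. Its set of counted coordinates is $J\setminus I$. Since $c+c'\in\mathcal C'$, the sum over $J\setminus I$ equals the sum over $J$. So $F$ is constant on the merged rectangle, proving (a).

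*Part (b).* Flipping $\sigma$ negates $\rho$, which gives symmetry. Use primes for the quantities belonging to $Y'$. Write $\rho=\rho_0+\rho_1$, where $\rho_1$ is the contribution of those $\alpha$ for which both $(\alpha,\beta)$ and $(\alpha,\beta')$ are heavy.

In $\rho_0$, averaging over $\phi$ eliminates $\alpha$ unless both pairs are light and $(\beta,v)=(\beta',v')$. A surviving $\alpha$ contributes

$$\pm\, q^{-r}2^{-r}\sum_{u\in\mathbb F_2^r}(-1)^{\psi(\alpha,u)+\psi'(\alpha,u)}.$$

The characters in these sums are orthonormal as functions of $\psi,\psi'$. They are also orthogonal to $\rho_1$, which does not involve $\psi$ or $\psi'$. For each $\alpha$, the event $(\beta,v)=(\beta',v')$ has probability $q^{-r}2^{-r}$. Hence $\mathbf E\rho_0\rho_1=0$ and

$$\mathbf E\rho_0^2\le q^r\cdot q^{-r}2^{-r}\cdot q^{-2r}2^{-r}=1/D.$$

In $\rho_1$, averaging over the $\phi_j$ eliminates $\alpha$ unless $J=J'$ and $\beta_J=\beta'_J$. A surviving $\alpha$ contributes

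$$\pm\,q^{-r}(-1)^{\sum_{j\in J}(\psi_j+\psi'_j)(\alpha_j)},$$

with a leading sign that does not depend on the $\psi_j$ or $\psi'_j$. These characters are orthonormal for distinct pairs $(J,\alpha_J)$.

Fix $J$ and put $i=r-|J|$, so that $i\ge r/8$. There are at most $q^{r-i}$ choices of $\alpha_J$, each with at most $2^i$ extensions to $\alpha$. Survival requires $\beta_j=\beta'_j$ on $J$ and $\beta_j+\beta'_j\in\{0,\theta_1\}$ off $J$, an event of probability $2^iq^{-r}$. Therefore

$$\mathbf E\rho_1^2\le q^{-2r}\sum_J q^{r-i}\cdot4^i\cdot2^iq^{-r}\le q^{-2r}\,2^r(8/q)^{r/8}=1/D. \qquad\square$$

**Proof of Theorem 8:** Put $N=2^{57r}$. There is a variable $(i,a,R)$ for each $i\in\{1,2\}$, each $a\in[N]$ and each rectangle $R$ of Lemma 9. This makes at most $48\cdot2^{112.6r}$ variables. Take the largest multiple $r$ of 40 for which this bound is at most $n$, and pad with unused variables. Then $n=\Theta(2^{112.6r})$.

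To draw a point from $P$, choose independent uniform addresses $a_1,a_2\in[N]$ and rows $X_1,X_2$. The point consists of the variables $(i,a_i,R)$ for which $X_i$ is a row of $R$.

To draw a formula, choose independent uniform columns $Y_{i,a}$. For $b\in\{0,1\}$, put $(i,a,R)$ in $A_{b+1}$ if $F=b$ on $R$ and $Y_{i,a}$ is a column of $R$. A point meets $A_{b+1}$ exactly when $F(X_i,Y_{i,a_i})=b$ for some $i$. Its label is therefore

$$F(X_1,Y_{1,a_1})+F(X_2,Y_{2,a_2}).$$

The negation of this formula is a 2-term DNF, and negating labels preserves the degree of a test.

Write the labels as signs $\ell_1,\dots,\ell_m$, and let $d=\lfloor n^{0.008}\rfloor$. We may assume that $\mathbf E_0T=0$ and that $T=\sum_{|S|\le d}T_S\prod_{t\in S}\ell_t$, where each $T_S$ depends only on the points. Then $\mathbf{Var}_0\,T=\sum_S\mathbf E\,T_S^2$.

Let $\mu_S$ be the expectation of $\prod_{t\in S}\ell_t$ over the random formula, given the points. By Cauchy–Schwarz,

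$$(2)\qquad (\mathbf E_1T)^2\le\mathbf{Var}_0\,T\cdot\sum_{1\le|S|\le d}\mathbf E\mu_S^2 .$$

The correlation under $P$ of two independent random formulae is $Z_1Z_2/N^2$. Here $Z_1$ and $Z_2$ are independent, and each is a sum of $N$ independent copies of $\rho$. For $|S|=j$ it follows that $\mathbf E\mu_S^2=(\mathbf EZ_1^j)^2/N^{2j}$. This vanishes for odd $j$, by symmetry.

Let $\nu=2/D$. For $0\le\lambda\le1$, symmetry and $|\rho|\le1$ give $\mathbf E\cosh(\lambda Z_1)\le(1+\lambda^2\nu)^N$. For even $j$ with $2\le j\le d$, take $\lambda^2=j/(2N\nu)$. This is at most 1 for large $n$, because $d=O(2^{0.91r})$ and $2N\nu=4\cdot2^r$. We obtain

$$\mathbf EZ_1^j\le j!\,\lambda^{-j}e^{j/2}\le(2eN\nu j)^{j/2}.$$

Since $\binom mj\le(em/j)^j$, the sum in (2) is at most $\sum_{j\ge2}(2e^2m\nu/N)^j$. Finally, $m=O(2^{112.94r})$ while $N/\nu=2^{113r-1}$, so this sum tends to zero. $\square$
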